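\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NRM}[1]{\left\|#1\right\|}
\DeclareMathOperator{\agm}{agm}
\DeclareMathOperator{\re}{Re}

\title{\textbf{The Eigengap Bottleneck in Asynchronous Gossip:\\
A Speed Limit for Dual Coordinate Descent in Any Order}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the coordinate dual method (\emph{CDM}), a pairwise gossip method without momentum, for minimizing a sum of smooth and strongly convex functions of condition number $\kappa>1$ over a network. Even, Hendrikx and Massouli\'e conjectured that the eigengap of a Laplacian weighted by local delays is a bottleneck for asynchronous optimization. We prove this for \emph{CDM}, on every network and for every order of the exchanges.
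1) With given edge frequencies, no activation rule, whether cyclic, greedy or clairvoyant, improves the worst-case convergence exponent of Poisson clocks by more than a factor $\pi\sqrt{\kappa/(\kappa-1)}$. This follows from an inequality for arbitrary products of relaxed projections, whose optimal constant we determine.
2) Let $\Gamma$ be the largest eigengap among the edge frequencies that the delays allow. A single quadratic problem, finite-dimensional for a finite number of updates, forces an exponent $O(\Gamma/\kappa)$ when $\kappa\ge2$. This holds for all locking schedules, and for stale gradients under a local step-size condition. Conversely, a loss network reaches $\Omega(\Gamma/\kappa)$ on every network if nodes can lock fractions of their functions separately and compute instantaneously. When whole nodes are locked, we reach this exponent up to a constant if adjacent delays are comparable, and up to the logarithm of the ratio of extreme delays in general.
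\end{abstract}

\section{Introduction}

The nodes of a connected graph $G=(V,E)$, with $V=[n]$ and $n\ge2$, cooperate to solve
\begin{equation}\label{eq:pb}
\min_x\ f(x):=\sum_{i=1}^n f_i(x),
\end{equation}
where only node $i$ has access to $f_i$. Each $f_i$ is $\sigma$-strongly convex and $L$-smooth, and $\kappa=L/\sigma$. An exchange along an edge $(ij)$ takes a time $\tau_{ij}>0$, which may vary widely between edges.

The simplest asynchronous method for \eqref{eq:pb} is \emph{CDM}, in which two neighbors take a coordinate step on the dual problem whenever they meet. For network averaging it is the pairwise gossip of Boyd et al.~\cite{boyd}. Even, Hendrikx and Massouli\'e \cite{ehm20} analyzed it in two models. In the Poisson point process model (\emph{P.p.p.\ model}), exchanges are instantaneous. In the refined loss network model (\emph{RLNM}), they take time and lock their endpoints. In both cases the error is bounded in terms of the eigengap of a weighted Laplacian. These authors conjectured that such an eigengap is an intrinsic bottleneck, and asked whether their rates are optimal.

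For independent activations, a lower bound follows by studying the mean iterate. This argument says nothing about a designed schedule. The updates do not commute, and a good order can exploit this: sweeping through the dimensions of a hypercube computes an average exactly. One might therefore hope to beat the eigengap by scheduling alone. We show that this is impossible, up to a constant, once the curvature of the functions ranges over an interval.

\subsection{Main Contributions}

Let $\gamma(p)$ be the eigengap of the Laplacian with edge weights $p$. With $\agm$ the arithmetic-geometric mean, set for $\kappa>1$
\begin{equation}\label{eq:beta}
\beta=\beta(\kappa):=\frac{\pi}{2\agm(\kappa,\kappa-1)}\le\frac{\pi}{2\sqrt{\kappa(\kappa-1)}} .
\end{equation}

\subsubsection{Arbitrary Activations and the \emph{P.p.p.\ model}}
For all symmetric matrices $0\preceq Q_k\preceq I$, we prove that
\begin{equation}\label{eq:main}
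\max_{1/\kappa\le\omega\le1}\NRM{(I-\omega Q_m)\cdots(I-\omega Q_1)}\ \ge\ \exp\big(-\beta\,\lambda_{\min}(Q_1+\dots+Q_m)\big),
\end{equation}
and that $\beta$ is the best constant (Theorem~\ref{thm:product}). The right-hand side does not depend on the order of the factors. The inequality applies to coordinate descent, Kaczmarz iterations and alternating projections.

For gossip, it shows that any activation rule with mean edge frequencies $p$ leaves a relative error of at least $e^{-\beta\gamma(p)t}$ on some quadratic problem, at all times $t$ (Theorem~\ref{thm:freq}). Poisson clocks guarantee $e^{-\gamma(p)t/(2\kappa)}$ on all problems. The ratio of the exponents tends to $\pi$ as $\kappa\to\infty$.

\subsubsection{Delays and Loss Networks}
The relevant eigengap in the presence of delays is
\begin{equation}\label{eq:Gamma}
\Gamma:=\max_{p\in\cP}\gamma(p),\qquad
\cP:=\Big\{p\in\R_+^E:\ \sum_{j\sim i}p_{ij}\tau_{ij}\le1\ \text{ for all }i\Big\}.
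\end{equation}
On every network, one quadratic problem keeps the relative error of \emph{CDM} above $e^{-2\beta\Gamma t}$ under all locking schedules. The same holds for stale gradients when step sizes are scaled to the number of overlapping updates (Theorem~\ref{thm:lower}).

We also give a new analysis of loss networks, without degree or logarithmic factors (Theorem~\ref{thm:LN}). It yields an exponent $\Omega(\Gamma/\kappa)$ on every network if a node may split its function into \emph{shares} that are locked separately and interact instantaneously (Theorem~\ref{thm:upper}). For $\kappa\ge2$, the optimal exponent of \emph{CDM} in that model is thus $\Theta(\Gamma/\kappa)$, with universal constants. If whole nodes are locked, we obtain the same order when adjacent delays are comparable, and lose a factor $O(1+\log(\tau_{\max}/\tau_{\min}))$ otherwise.

Our lower bounds do not cover momentum, and cannot: accelerated methods beat them on the line graph \cite{scaman,ehm20,continuized}. They show that such acceleration cannot be obtained by reordering the steps of \emph{CDM}.

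\subsection{Related Work}

\subsubsection{Gossip Algorithms with Delays}
The closest work is \cite{ehm20}, whose \emph{RLNM} builds on Kelly's loss networks \cite{kelly}. The guarantee proved there loses the squared maximal degree and a squared logarithm, and the degree factor was suspected to be an artifact. The model was later used for stochastic gradients \cite{agraf}. The same three authors treated stale gradients in \cite{ehm21}, with Laplacian weights that depend on the delays of all adjacent edges. Section~\ref{sec:examples} gives a network on which the guarantees of \cite{ehm20,ehm21} are polynomially weaker than ours.

Problem \eqref{eq:Gamma} is a weighted form of the fastest mixing Markov chain problem \cite{bdx}, and our hard data come from its dual, as in \cite{sbxd}. Shares are related to the virtual nodes of \cite{adfs,ehm21}, which serve there to model local computations.

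\subsubsection{Lower Bounds and the Order of Updates}
Spectral lower bounds are known for independent activations \cite{boyd}, and for time-invariant memoryless averaging on the line \cite{ot}. The spectral lower bounds of \cite{scaman,kovalev,yk} cover all first-order methods, but concern specially built networks. Ours concern one method, on every network and in every order.

For coordinate descent, a cyclic order can be much slower than a random one \cite{sunye}, and it can also be faster \cite{gopv}. Inequality \eqref{eq:main} limits the gain. Products and sums of projections are classically compared in the theory of Schwarz methods \cite{go}. The closest inequality we know is Gao's quantum union bound \cite{gao}: for orthogonal projections $Q_k$ and a unit vector $c$,
\[
\NRM{(I-Q_m)\cdots(I-Q_1)c}^2\ge1-4\sum_k\langle c,Q_kc\rangle .
\]
It is void once the sum reaches $1/4$, so it gives no convergence rate. Viewing iterates as polynomials in a parameter of the problem is a standard idea \cite{as}. We combine it with the stability of the iteration at \emph{complex} step sizes and with a harmonic measure estimate.

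\medskip
Section~\ref{sec:setting} fixes notations. Section~\ref{sec:ppp} proves \eqref{eq:main} and applies it to instantaneous exchanges. Section~\ref{sec:LN} treats delays. The remaining proofs are in the appendices.

\section{Problem Formulation and Notations}\label{sec:setting}

\subsection{Weighted Laplacians}

For $p\in\R_+^E$, the Laplacian $\Delta(p)$ is the symmetric matrix with $x^\top\Delta(p)x=\sum_{(ij)\in E}p_{ij}(x_i-x_j)^2$. Its second smallest eigenvalue is $\gamma(p)$. A family $c=(c_i)_{i\in V}$ of vectors is \emph{normalized} if $\sum_ic_i=0$ and $\sum_i\NRM{c_i}^2=1$. The next two lemmas are proved in Appendix~\ref{app:prelim}.

\begin{lem}\label{lem:Gamma}
(i) There is a normalized family $c^\star$ in $\R^n$ such that $\sum_{(ij)\in E}p_{ij}\|c^\star_i-c^\star_j\|^2\le\Gamma$ for all $p\in\cP$.

(ii) There is $p^\circ\in\cP$ with $\gamma(p^\circ)\ge\Gamma/2$, supported on edges with $\tau_{ij}\le4/\Gamma$.
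\end{lem}

\subsection{Dual Updates}

The functions $f_i$ are defined on a real Hilbert space, $f_i^*$ is the Fenchel conjugate of $f_i$, and $x^\star$ solves \eqref{eq:pb}. In \emph{CDM}, node $i$ stores a dual vector $v_i$, initially $0$, and outputs $x_i=\nabla f_i^*(v_i)$. A step on $(ij)$ is
\begin{equation}\label{eq:cdm}
v_i\leftarrow v_i-\frac\sigma2(x_i-x_j),\qquad v_j\leftarrow v_j+\frac\sigma2(x_i-x_j).
\end{equation}
We also apply this method after splitting the functions.

\begin{defn}[Shares]
Each node owns finitely many \emph{shares} $a$, with fixed weights $w_a>0$ that sum to $1$. A share $a$ of node $i$ holds the function $w_af_a$, where $f_a:=f_i$. It stores $v_a$, initially $0$, and outputs $x_a=\nabla f_a^*(v_a/w_a)$. A step between shares $a$ and $b$ is
\begin{equation}\label{eq:share}
v_a\leftarrow v_a-\sigma h_{ab}(x_a-x_b),\qquad v_b\leftarrow v_b+\sigma h_{ab}(x_a-x_b),\qquad h_{ab}:=\frac{w_aw_b}{w_a+w_b}.
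\end{equation}
We speak of \emph{whole nodes} when each node has one share. Then \eqref{eq:share} is \eqref{eq:cdm}.
\end{defn}

The error is the dual suboptimality $\cE=\sum_aw_af_a^*(v_a/w_a)+f(x^\star)$, and $\cE(t)$ is its value at time $t$.

\begin{lem}\label{lem:basic}
We have $\cE=\sum_aw_a\big[f_a(x^\star)-f_a(x_a)-\langle\nabla f_a(x_a),x^\star-x_a\rangle\big]$ and
\[
\frac\sigma2\sum_aw_a\NRM{x_a-x^\star}^2\le\cE\le\frac L2\min_y\sum_aw_a\NRM{x_a-y}^2 .
\]
Step \eqref{eq:share} lowers $\cE$ by at least $\frac\sigma2h_{ab}\NRM{x_a-x_b}^2$, and moves $x_a$ by at most $\frac{h_{ab}}{w_a}\NRM{x_a-x_b}$.
\end{lem}

\subsection{The Averaging Problem}

Take $f_i(x)=\frac12\NRM{x-c_i}^2$, so that $\kappa=1$ and \eqref{eq:cdm} replaces $x_i$ and $x_j$ by their mean. No exponential lower bound can hold in general, since some schedules terminate. Still, $1/\Gamma$ bounds the time needed for a fixed accuracy, even for nonlinear updates. The following is a variant of the union bound of \cite{gao}.

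\begin{prop}[Averaging to a fixed accuracy]\label{prop:avg}
Start from $x(0)=c^\star$, whose average is $0$. Suppose that an exchange on $(ij)$ occupies both nodes for a time at least $\tau_{ij}$, and replaces $(x_i,x_j)$ by $(x_i-\delta,x_j+\delta)$ for some $\delta$ with $2\NRM\delta^2\le\langle\delta,x_i-x_j\rangle$. Then $\NRM{x(t)}\ge(1-\sqrt{\Gamma t/2})\NRM{x(0)}$.
\end{prop}

\begin{proof}
An exchange changes $\NRM{x-c^\star}^2$ by
\[
2\NRM\delta^2-2\langle\delta,x_i-x_j\rangle+2\langle\delta,c^\star_i-c^\star_j\rangle
\le-2\NRM\delta^2+2\langle\delta,c^\star_i-c^\star_j\rangle\le\tfrac12\|c^\star_i-c^\star_j\|^2 .
\]
Let $N_{ij}$ count the exchanges completed on $(ij)$ by time $t>0$. Then $N/t\in\cP$, so Lemma~\ref{lem:Gamma} gives $\NRM{x(t)-c^\star}^2\le\Gamma t/2$.
\end{proof}

This bound cannot be iterated, because $x(t)$ need not remain a slow direction. The next section overcomes this difficulty.

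\section{Arbitrary Activations against the \emph{P.p.p.\ model}}\label{sec:ppp}

\subsection{A Speed Limit for Products of Relaxed Projections}

\begin{thm}\label{thm:product}
For each $\kappa>1$ there is a probability measure $\nu$ on $[1/\kappa,1]$, depending only on $\kappa$, with the following property. Let $0\preceq Q_1,\dots,Q_m\preceq I$ be real symmetric matrices and $M(\omega)=(I-\omega Q_m)\cdots(I-\omega Q_1)$. Then every unit vector $c$ satisfies
\begin{equation}\label{eq:product}
\int\log\NRM{M(\omega)c}\,d\nu(\omega)\ge-\beta\sum_{k=1}^m\langle c,Q_kc\rangle .
\end{equation}
In particular \eqref{eq:main} holds. The constant $\beta$ in \eqref{eq:main} cannot be decreased, even for rank-one orthogonal projections in $\R^2$.
\end{thm}

\noindent\textbf{Remarks on the bound:} Let $\lambda=\lambda_{\min}(\sum_kQ_k)$ and $\kappa=2$, so that $2\beta<2.16$. Whatever the order, there are $\omega\in[\frac12,1]$ and a unit initial error whose final squared norm is at least $e^{-2.16\lambda}$. Now draw the $m$ factors independently and uniformly from the same list. Since $\NRM{(I-\omega Q)x}^2\le\NRM x^2-\omega(2-\omega)\langle x,Qx\rangle$, the mean squared norm is at most $e^{-0.75\lambda}$ for every $\omega\in[\frac12,1]$. So no order triples the exponent of random sampling uniformly over these step sizes.

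\medskip
The theorem rests on a scalar inequality. Let $\cD=\{\omega\in\mathbb C:|1-\omega|\le1\}$, that is, $|\omega|^2\le2\re\omega$. Let $\bK(k)=\int_0^1((1-s^2)(1-k^2s^2))^{-1/2}ds$ be the complete elliptic integral.

\begin{lem}\label{lem:key}
Let $0<\omega_0<\omega_1<2$ and $\zeta_j=\omega_j/(2-\omega_j)$. There is a probability measure $\nu$ on $[\omega_0,\omega_1]$ such that every real polynomial $\varphi$ with $\varphi(0)=1$, $\varphi'(0)=-\alpha$ and $|\varphi|\le1$ on $\cD$ satisfies
\[
\int\log|\varphi|\,d\nu\ge-2\zeta_0\bK(\zeta_0/\zeta_1)\,\alpha .
\]
For $[\omega_0,\omega_1]=[1/\kappa,1]$, the right-hand side equals $-\beta\alpha$.
\end{lem}

\begin{proof}
Let $\Omega$ be the interior of $\cD$ with the slit $[\omega_0,\omega_1]$ removed. For $\omega\in\Omega$, let $m_\omega$ be the harmonic measure of $\Omega$ seen from $\omega$, restricted to the slit. Let $u(\omega)$ be its mass. The function $\log|\varphi|$ is subharmonic, so it is at most its integral against harmonic measure \cite[Chapter~4]{ransford}. It is also nonpositive on $\partial\cD$. Hence
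\begin{equation}\label{eq:harm}
\int-\log|\varphi|\,dm_\omega\le-\log|\varphi(\omega)|=\alpha\omega+O(\omega^2)\qquad\text{as }\omega\downarrow0 .
\end{equation}

We next compute $u$. The map $\zeta=\omega/(2-\omega)$ sends $\Omega$ conformally onto $\{\re\zeta>0\}\setminus[\zeta_0,\zeta_1]$. Write $\bK=\bK(\zeta_0/\zeta_1)$. The Schwarz--Christoffel map
\[
\Phi(\zeta)=\int_0^\zeta\frac{\zeta_1\,ds}{\sqrt{(\zeta_0^2-s^2)(\zeta_1^2-s^2)}}
\]
sends the first quadrant onto a rectangle whose bottom side is $[0,\bK]$ \cite{akhiezer}. The imaginary half-axis goes to the left side and $[\zeta_0,\zeta_1]$ goes to the right side. The intervals $(0,\zeta_0)$ and $(\zeta_1,\infty)$ go to the horizontal sides, so $\re\Phi$ extends harmonically across them by even reflection. The function $\re\Phi/\bK$ is then bounded and harmonic, equal to $1$ on the slit and to $0$ on the imaginary axis. It therefore equals $u$. Since $\Phi'(0)=1/\zeta_0$,
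\begin{equation}\label{eq:u}
u(\omega)=\frac{\omega}{2\zeta_0\bK}+O(\omega^2)\qquad\text{as }\omega\downarrow0 .
\end{equation}

Let $\nu$ be a weak limit of the probability measures $m_\omega/u(\omega)$ along a sequence $\omega\downarrow0$. It does not depend on $\varphi$. Divide \eqref{eq:harm} by $u(\omega)$. As $-\log|\varphi|$ is nonnegative and lower semicontinuous on the slit, the limit gives $\int-\log|\varphi|\,d\nu\le2\zeta_0\bK\alpha$.

For $[1/\kappa,1]$ we have $\zeta_0=1/(2\kappa-1)$ and $\zeta_1=1$. Gauss's formula $\bK(k)=\pi/(2\agm(1+k,1-k))$ gives $2\zeta_0\bK(\zeta_0)=\pi/\agm(2\kappa,2\kappa-2)=\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
For $q\in[0,1]$ and $\omega\in\cD$, we have $|1-\omega q|=|(1-q)+q(1-\omega)|\le1$. Each $I-\omega Q_k$ is normal, so it is a contraction. Thus $\varphi(\omega)=c^\top M(\omega)c$ satisfies the assumptions of Lemma~\ref{lem:key} with $\alpha=\sum_k\langle c,Q_kc\rangle$. Since $\NRM{M(\omega)c}\ge|\varphi(\omega)|$, we get \eqref{eq:product}. Taking for $c$ a bottom eigenvector of $\sum_kQ_k$ gives \eqref{eq:main}. Optimality of $\beta$ is proved in Appendix~\ref{app:sharp}.
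\end{proof}

\subsection{Near-Optimality of Poisson Clocks}

In the \emph{P.p.p.\ model}, the edges are activated by independent Poisson processes of rates $p_{ij}$. By \cite[Theorem~1]{ehm20}, or directly by Lemma~\ref{lem:basic},
\begin{equation}\label{eq:ppp}
\E\,\cE(t)\le\exp\big(-\gamma(p)t/(2\kappa)\big)\cE(0).
\end{equation}

\begin{thm}\label{thm:freq}
Let $\kappa>1$ and consider \emph{CDM} on whole nodes.
\begin{enumerate}
\item[(i)] Fix any sequence of steps that uses each edge $(ij)$ exactly $N_{ij}$ times. There are quadratic functions on $\R$, with $\cE(0)>0$, for which the final error is at least $e^{-\beta\gamma(N)}\cE(0)$.
\item[(ii)] For each $p\in\R_+^E$ there is a quadratic problem on a Hilbert space, with $\cE(0)>0$, such that the following holds. Let the steps be chosen by any rule, which may be random and may depend on the problem. If the number of steps on each edge $(ij)$ up to time $t$ has mean at most $p_{ij}t$, then
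\[
\E\,\cE(t)\ge e^{-\beta\gamma(p)t}\cE(0).
\]
\end{enumerate}
\end{thm}

The exponents in (ii) and \eqref{eq:ppp} differ by the factor $2\kappa\beta\le\pi\sqrt{\kappa/(\kappa-1)}$. We describe the hard problem with shares, since it is used again in Section~\ref{sec:LN}.

\medskip\noindent\textbf{The hard problem:} Let $c$ be a normalized family in $\R^r$. On $L^2(\nu;\R^r)$, define
\begin{equation}\label{eq:hard}
f_i(x)=\int\frac{\sigma}{2\omega}\NRM{x(\omega)-\sqrt\omega\,c_i}^2d\nu(\omega).
\end{equation}
The Hessian is multiplication by $\sigma/\omega\in[\sigma,L]$, and $x^\star=0$. Write $x_a(\omega)=\sqrt\omega\,y_a(\omega)$, and use the inner product $\sum_aw_a\langle y_a,y'_a\rangle$ on families indexed by shares. Initially $y_a=c_i$ for all shares $a$ of node $i$. This family has norm $1$, and we still call it $c$.

Step \eqref{eq:share} reads $y(\omega)\leftarrow(I-\omega Q_{ab})y(\omega)$, where $Q_{ab}y$ vanishes outside $\{a,b\}$ and
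\[
(Q_{ab}y)_a=\frac{h_{ab}}{w_a}(y_a-y_b),\qquad(Q_{ab}y)_b=\frac{h_{ab}}{w_b}(y_b-y_a).
\]
The operator $I-Q_{ab}$ replaces $y_a$ and $y_b$ by their weighted mean. So $Q_{ab}$ is an orthogonal projection, and $\langle y,Q_{ab}y\rangle=h_{ab}\NRM{y_a-y_b}^2$. By Lemma~\ref{lem:basic} and Jensen's inequality,
\begin{equation}\label{eq:jensen}
\frac{\cE}{\cE(0)}=\int\NRM{y(\omega)}^2d\nu\ge\exp\Big(2\int\log\NRM{y(\omega)}\,d\nu\Big).
\end{equation}
Suppose that step $k$ has coefficient $h_k$ and involves shares of nodes $i_k$ and $j_k$. Theorem~\ref{thm:product} gives
\begin{equation}\label{eq:path}
\cE\ge e^{-2\beta\alpha}\cE(0),\qquad\alpha=\sum_kh_k\NRM{c_{i_k}-c_{j_k}}^2 .
\end{equation}
This holds for all finite sequences of steps on the same problem. It is therefore irrelevant how the sequence was chosen.

\begin{proof}[Proof of Theorem~\ref{thm:freq}]
Here $h_k=1/2$. For (ii), let $c$ be a normalized eigenvector of $\Delta(p)$ for $\gamma(p)$. Then $\E\alpha\le\gamma(p)t/2$, and we apply Jensen's inequality to \eqref{eq:path}. For (i), use the corresponding eigenvector of $\Delta(N)$. By \eqref{eq:product}, some $\omega\in[1/\kappa,1]$ satisfies $\NRM{M(\omega)c}^2\ge e^{-\beta\gamma(N)}$. Take $f_i(x)=\frac{\sigma}{2\omega}(x-c_i)^2$.
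\end{proof}

\begin{remark}[Finite dimension]\label{rem:finite}
After at most $m$ updates, $\NRM{y(\omega)}^2$ is a polynomial of degree at most $2m$ in the real variable $\omega$. Gaussian quadrature gives a probability measure on at most $m+1$ points of $[1/\kappa,1]$ that integrates these polynomials as $\nu$ does. Using it in \eqref{eq:hard} preserves our lower bounds for all executions of at most $m$ updates, in dimension at most $r(m+1)$.
\end{remark}

\section{Delays, Locks and Loss Networks}\label{sec:LN}

\subsection{Communication Schemes}

As in \cite{ehm20}, there are two ways to handle delays: lock the variables in use, or accept stale values. All schedules start at time $0$ and contain finitely many updates in bounded time.

\medskip\noindent\textbf{Locking schedules:} An exchange occupies two shares during a time interval, and step \eqref{eq:share} is written at its end. A share takes part in one exchange at a time. Shares of distinct nodes $i$ and $j$ can exchange only if $i\sim j$, and the interval then has length at least $\tau_{ij}$. Shares of the same node can exchange instantaneously.

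With whole nodes, this is the constraint of \cite{ehm20}. With several shares, a node can communicate on several edges at once, and local computations are not charged.

\medskip\noindent\textbf{Delayed schedules:} Nodes are whole and there are no locks. Update $k$ reads both ends of an edge $(ij)$ at time $s_k$. At a time $t_k\ge s_k+\tau_{ij}$, it writes the increments \eqref{eq:cdm} computed from these values, multiplied by $\eta_k\ge0$. It sees the updates $l$ with $t_l\le s_k$. Let $C_k$ be the set of updates $l$, including $k$, whose edge meets $(ij)$ and for which $(s_l,t_l)$ meets $(s_k,t_k)$. The schedule is \emph{safe} if
\begin{equation}\label{eq:safe}
\sum_{l\in C_k}\eta_l\le1\ \text{ for all }k,\qquad\text{or}\qquad\eta_k|C_k|\le1\ \text{ for all }k .
\end{equation}
The second condition is a pathwise analogue of the rule in \cite{ehm21}, which uses expected numbers of overlapping updates.

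\medskip\noindent\textbf{Loss networks:} These are random locking schedules. A \emph{link} $\ell=(ab)$ is a pair of shares that can exchange. It has a rate $q_\ell>0$ and a duration $\theta_\ell\ge0$, and it rings according to an independent Poisson process. A link is \emph{free} if neither endpoint is busy, and a ring starts an exchange if and only if the link is free. Any ring, even a rejected one, may keep the endpoints of $\ell$ busy, but only during the following $\theta_\ell$ units of time.

The \emph{RLNM} of \cite{ehm20} has whole nodes, and spends a time $\eps\tau_{ij}$ checking whether a neighbor is busy. It is the case $\theta_{ij}=(1+\eps)\tau_{ij}$, with the convention that availability is decided at the ring.

\subsection{Convergence Results}

\begin{thm}[The eigengap bottleneck]\label{thm:lower}
Fix any $G$, any delays and any $\kappa>1$. On problem \eqref{eq:hard} with $c=c^\star$, the following hold for all $t\ge0$.
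\begin{enumerate}
\item[(i)] Every locking schedule on whole nodes satisfies $\cE(t)\ge e^{-\beta\Gamma t}\cE(0)$.
\item[(ii)] Every locking schedule, with any shares, satisfies $\cE(t)\ge e^{-2\beta\Gamma t}\cE(0)$.
\item[(iii)] Every safe delayed schedule satisfies $\cE(t)\ge e^{-\beta\Gamma t}\cE(0)$.
\end{enumerate}
\end{thm}

For the converse, consider a loss network whose links connect all shares. Let $T_\ell$ be the largest duration of a link that meets $\ell$, including $\ell$ itself. Let $r_a=\sum_{\ell\ni a}q_\ell h_\ell/w_a$. Let $\bar\gamma$ be the largest constant such that, for all $(x_a)$,
\[
\sum_{\ell=(ab)}q_\ell h_\ell\NRM{x_a-x_b}^2\ge\bar\gamma\,\min_y\sum_aw_a\NRM{x_a-y}^2 .
\]
For whole nodes, $\bar\gamma=\gamma(q)/2$.

\begin{thm}[Rate of a loss network]\label{thm:LN}
Assume that $\sum_{\ell\ni a}q_\ell\theta_\ell\le\rho$ for all shares $a$, and that $r_aT_\ell\le\Lambda$ whenever $a\in\ell$. Then, for all $\sigma$-strongly convex and $L$-smooth functions,
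\[
\E\,\cE(t)\le\exp\Big(2-\frac{\bar\gamma\,t}{B\kappa}\Big)\cE(0),\qquad B=3e^{2\rho}(1+4\Lambda)^2 .
\]
\end{thm}

\begin{thm}[Reaching the bottleneck]\label{thm:upper}
In each of the following cases there is a random locking schedule, independent of the functions, such that $\E\,\cE(t)\le e^{2-\lambda t}\cE(0)$ for all $\sigma$-strongly convex and $L$-smooth functions.
\begin{enumerate}
\item[(i)] On any network, a loss network with at most $1+2\deg(i)$ shares at node $i$ achieves $\lambda=2^{-15}\Gamma/\kappa$.
\item[(ii)] If the delays of adjacent edges differ by a factor at most $\chi\ge1$, an \emph{RLNM} achieves $\lambda=\Gamma/(160(1+\eps)\chi^2\kappa)$.
\item[(iii)] If the delays lie in $J$ intervals of the form $(2^{r-1},2^r]$, $r\in\mathbb Z$, a schedule on whole nodes achieves $\lambda=\Gamma/(128J\kappa)$. It uses a common clock and a common random seed.
\end{enumerate}
\end{thm}

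The intensities proposed in \cite{ehm20} are
\begin{equation}\label{eq:tuning}
p_{ij}=\min\Big(\frac1{\max_{(kl)\sim(ij)}\tau_{kl}},\ \frac1{2(\max(\deg i,\deg j)-1)\tau_{ij}}\Big),
\end{equation}
where the first maximum is over the edges that meet $(ij)$, itself included. The effective delays of that paper are $(1+\eps)/p_{ij}$.

\begin{cor}[The original tuning]\label{cor:tuning}
Let $\kappa>1$ and run the \emph{RLNM} with intensities \eqref{eq:tuning}. On some quadratic problem, $\E\,\cE(t)\ge e^{-\beta\gamma(p)t}\cE(0)>0$ for all $t$. If adjacent delays differ by a factor at most $\chi$, then on all problems $\E\,\cE(t)\le e^{2-\gamma(p)t/(C\kappa)}\cE(0)$, where $C$ depends only on $\chi$ and $\eps$.
\end{cor}

Theorem~\ref{thm:LN} is proved in Appendix~\ref{app:LN}. Theorem~\ref{thm:upper} and Corollary~\ref{cor:tuning} are proved in Appendix~\ref{app:upper}. We have not optimized their constants.

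\medskip\noindent\textbf{Comments on the convergence rates:} Let $\kappa\ge2$, so that $\beta=O(1/\kappa)$.
\begin{enumerate}
\item The loss network of Theorem~\ref{thm:upper}(i) is optimal up to a universal constant among all locking schedules and all safe delayed schedules. Its parameters come from the semidefinite program \eqref{eq:Gamma}. Once they are set, it needs no global coordination.
\item For bounded $\chi$ and $\eps$, Corollary~\ref{cor:tuning} identifies the worst-case exponent of the protocol of \cite{ehm20} as $\Theta(\gamma(p)/\kappa)$. In this regime the degree and logarithmic factors of the earlier bound are indeed artifacts.
\item The condition $r_aT_\ell\le\Lambda$ says that the endpoints of a link change slowly on the time scale over which it can be blocked. Shares enforce it for arbitrary delays, because a slow edge then never locks the variable that fast edges use.
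\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:lower}}

\subsubsection{Step 1: Locking Schedules}
Fix $t>0$ and list the exchanges completed by time $t$ in the order of their writes. A locked share does not change during its exchange, so \eqref{eq:path} applies. Exchanges inside a node contribute nothing to $\alpha$.

Let $tp_{ij}$ be the sum of $h_k$ over the exchanges between nodes $i$ and $j$. We have $h_{ab}\le\min(w_a,w_b)$, and each share is occupied for a total time at most $t$. Therefore $\sum_{j\sim i}p_{ij}\tau_{ij}$ is at most the total weight of the shares of $i$, which is $1$. So $p\in\cP$, and Lemma~\ref{lem:Gamma} gives $\alpha\le\Gamma t$. This proves (ii). For whole nodes $h_k=1/2$, so $2p\in\cP$ and $\alpha\le\Gamma t/2$. This proves (i).

\subsubsection{Step 2: Delayed Schedules}
The iterate is no longer a product of contractions, but an energy identity shows that it stays bounded on $\cD$. Consider the updates written by time $t$. View $c$ and $y$ as matrices with one row per node. If update $k$ uses $(ij)$, let $b_k=(e_i-e_j)/\sqrt2$. Write $l\prec k$ if $t_l\le s_k$. The state at time $t$ is given by
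\[
y(\omega)=c-\omega\sum_k\eta_kb_kg_k,\qquad
g_k=b_k^\top c-\omega\sum_{l\prec k}\eta_l\,(b_k^\top b_l)\,g_l ,
\]
where the $g_k$ are row vectors. These formulas define polynomials in $\omega$, which we evaluate at complex points.

Expand $\NRM{y(\omega)}^2$, and use the second formula to substitute for $b_k^\top c$ in the cross term. The pairs with $l\prec k$ or $k\prec l$ cancel. All other pairs overlap in time, and $b_k^\top b_l=0$ unless the edges meet. Hence
\[
\NRM{y(\omega)}^2=1-2\re\omega\sum_k\eta_k\NRM{g_k}^2+|\omega|^2\sum_k\sum_{l\in C_k}\eta_k\eta_l\,(b_k^\top b_l)\re\langle g_k,g_l\rangle .
\]
We have $|b_k^\top b_l|\le1$, and the relation $l\in C_k$ is symmetric. So the double sum is bounded both by $\sum_k\eta_k\NRM{g_k}^2\sum_{l\in C_k}\eta_l$ and by $\sum_k\eta_k^2|C_k|\NRM{g_k}^2$. Under \eqref{eq:safe} it is at most $\sum_k\eta_k\NRM{g_k}^2$. Since $|\omega|^2\le2\re\omega$ on $\cD$, we get $\NRM{y(\omega)}\le1$ there.

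Lemma~\ref{lem:key} thus applies to $\varphi(\omega)=\operatorname{tr}(c^\top y(\omega))$, with
\[
\alpha=\sum_k\eta_k\|b_k^\top c\|^2=\frac t2\sum_{(ij)\in E}p_{ij}\NRM{c_i-c_j}^2,\qquad tp_{ij}:=\sum_{k\text{ on }(ij)}\eta_k .
\]
The updates in progress at a given node and time overlap pairwise. Under either condition in \eqref{eq:safe}, their multipliers sum to at most $1$. Integrating over $[0,t]$ gives $p\in\cP$, so $\alpha\le\Gamma t/2$. Inequality \eqref{eq:jensen} concludes the proof.\qed

\begin{remark}[Larger steps and line search]
Let $\kappa\ge3/2$ and $1\le\eta\le\kappa$. In a locking schedule on whole nodes, multiply step $k$ by any $\eta_k\in[0,\eta]$. Apply Lemma~\ref{lem:key} on $[\eta/\kappa,3\eta/(2\kappa)]$, and replace $\sigma$ by $\eta\sigma$ in \eqref{eq:hard}. The curvatures now lie in $[2L/3,L]$, and the factors are $I-\omega(\eta_k/\eta)Q_k$. Since $\zeta_0\le\eta/\kappa$, $\zeta_0/\zeta_1\le2/3$ and $2\bK(2/3)\le5$, Step~1 gives $\cE(t)\ge e^{-5\eta\Gamma t/\kappa}\cE(0)$. Exact line search has $\eta_k\le\kappa$, so its exponent is at most $5\Gamma$.
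\end{remark}

\subsection{Two Examples}\label{sec:examples}

In this section $\kappa\ge2$ and $\eps$ are fixed.

\medskip\noindent\textbf{A comb with slow teeth:} Take a path of $m$ nodes with unit delays, and attach a leaf to each node by an edge of delay $m^2$. Frequencies $1/3$ on the path and $1/(3m^2)$ on the teeth give $\Gamma=\Omega(m^{-2})$. Testing the Laplacian on the indicator of a leaf gives $\Gamma=O(m^{-2})$. By Theorems~\ref{thm:lower} and~\ref{thm:upper}(iii), the optimal exponent is $\Theta(m^{-2})$, even with whole nodes.

By contrast, \eqref{eq:tuning} gives $\gamma(p)=O(m^{-4})$. The gossip guarantee of \cite[Theorem~1]{ehm21} has exponent $O(\gamma(K))$, for weights that satisfy, with some intensities $q$,
\[
K_{ij}\le\frac{q_{ij}}{1+\sum_{(kl)\sim(ij)}q_{kl}(\tau_{ij}+e\tau_{kl})} .
\]
This forces $K_{ij}K_{kl}\le m^{-4}$ for a path edge and an adjacent tooth. Every tooth has weight at least $\gamma(K)/2$, so path edges have weight at most $2m^{-4}/\gamma(K)$. A test vector that is linear along the path and constant on each tooth then gives $\gamma(K)=O(m^{-3})$.

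\medskip\noindent\textbf{Braess's paradox:} It was suggested in \cite{ehm20,ehm21} that removing edges can speed up gossip. Our two-sided bounds prove this for the true worst-case exponent of the \emph{RLNM}. Join two cliques of size $m=2^k-1$ by one bridge, with unit delays. The tuning \eqref{eq:tuning} gives the bridge a rate $O(1/m)$, so $\gamma(p)=O(m^{-2})$.

Now keep in each clique only a complete binary tree rooted at the bridge. All rates become at least $1/4$. Apply the Cauchy--Schwarz inequality along paths to the root, with weight $2^{j/2}$ at depth $j$. This gives $\sum_i(x_i-x_{\rm root})^2\le O(m)\sum_{(ij)}(x_i-x_j)^2$ in each tree, and hence $\gamma(p)=\Omega(1/m)$. By Corollary~\ref{cor:tuning}, the deletions multiply the exponent by $\Omega(m)$. The effect is due to the tuning, since deleting edges cannot increase $\Gamma$.

\section{Conclusion}

For dual gossip without momentum, the eigengap bottleneck conjectured in \cite{ehm20} holds on every network and for every order of the exchanges. When $\kappa\ge2$, Poisson clocks lose only a constant factor against the best order, and the optimal exponent with delays and shares is $\Theta(\Gamma/\kappa)$. Two questions remain open. We do not know whether the factor $J$ in Theorem~\ref{thm:upper}(iii) is necessary when whole nodes are locked. We also do not know whether the projections arising in gossip can approach the constant $\beta$, which is optimal for general projections.

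\begin{thebibliography}{99}\small
\bibitem{akhiezer} N.~I. Akhiezer. \emph{Elements of the Theory of Elliptic Functions}. AMS, 1990.
\bibitem{as} Y.~Arjevani and O.~Shamir. Dimension-free iteration complexity of finite sum optimization problems. \emph{NeurIPS}, 2016.
\bibitem{bdx} S.~Boyd, P.~Diaconis and L.~Xiao. Fastest mixing Markov chain on a graph. \emph{SIAM Review}, 46, 2004.
\bibitem{boyd} S.~Boyd, A.~Ghosh, B.~Prabhakar and D.~Shah. Randomized gossip algorithms. \emph{IEEE Trans. Inform. Theory}, 52, 2006.
\bibitem{continuized} M.~Even, R.~Berthier, F.~Bach, N.~Flammarion, P.~Gaillard, H.~Hendrikx, L.~Massouli\'e and A.~Taylor. A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip. arXiv:2106.07644, 2021.
\bibitem{ehm20} M.~Even, H.~Hendrikx and L.~Massouli\'e. Asynchrony and acceleration in gossip algorithms. arXiv:2011.02379, 2020.
\bibitem{ehm21} M.~Even, H.~Hendrikx and L.~Massouli\'e. Asynchronous speedup in decentralized optimization. arXiv:2106.03585, 2021.
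\bibitem{agraf} M.~Even, A.~Koloskova and L.~Massouli\'e. Asynchronous SGD on graphs: a unified framework for asynchronous decentralized and federated optimization. arXiv:2311.00465, 2023.
\bibitem{gao} J.~Gao. Quantum union bounds for sequential projective measurements. \emph{Phys. Rev. A}, 92, 2015.
\bibitem{go} M.~Griebel and P.~Oswald. On the abstract theory of additive and multiplicative Schwarz algorithms. \emph{Numer. Math.}, 70, 1995.
\bibitem{gopv} M.~G\"urb\"uzbalaban, A.~Ozdaglar, P.~Parrilo and N.~D. Vanli. When cyclic coordinate descent outperforms randomized coordinate descent. \emph{NeurIPS}, 2017.
\bibitem{adfs} H.~Hendrikx, F.~Bach and L.~Massouli\'e. An optimal algorithm for decentralized finite sum optimization. arXiv:2005.10675, 2020.
\bibitem{kelly} F.~P. Kelly. Loss networks. \emph{Ann. Appl. Probab.}, 1, 1991.
\bibitem{kovalev} D.~Kovalev, E.~Gasanov, P.~Richt\'arik and A.~Gasnikov. Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. arXiv:2106.04469, 2021.
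\bibitem{ot} A.~Olshevsky and J.~N. Tsitsiklis. A lower bound for distributed averaging algorithms. arXiv:1003.5941, 2010.
\bibitem{ransford} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{st} E.~B. Saff and V.~Totik. \emph{Logarithmic Potentials with External Fields}. Springer, 1997.
\bibitem{scaman} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee and L.~Massouli\'e. Optimal algorithms for smooth and strongly convex distributed optimization in networks. arXiv:1702.08704, 2017.
\bibitem{sbxd} J.~Sun, S.~Boyd, L.~Xiao and P.~Diaconis. The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem. \emph{SIAM Review}, 48, 2006.
\bibitem{sunye} R.~Sun and Y.~Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. \emph{Math. Program.}, 185, 2021.
\bibitem{vaid} P.~P. Vaidyanathan. \emph{Multirate Systems and Filter Banks}. Prentice Hall, 1993.
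\bibitem{yk} D.~Yarmoshik and M.~Klimenko. A communication complexity lower bound for nonuniformly convex consensus optimization. arXiv:2606.12675, 2026.
\end{thebibliography}

\appendix

\section{Preliminary Lemmas}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:Gamma}]
(i) Let $\mathcal X$ be the set of positive semidefinite $n\times n$ matrices $X$ with trace $1$ and $X\mathbf 1=0$. Then $\gamma(p)=\min_{X\in\mathcal X}\operatorname{tr}(\Delta(p)X)$. The sets $\cP$ and $\mathcal X$ are compact and convex, and the trace is bilinear in $(p,X)$. By the minimax theorem, some $X\in\mathcal X$ satisfies $\operatorname{tr}(\Delta(p)X)\le\Gamma$ for all $p\in\cP$. Let $c^\star$ have Gram matrix $X$.

(ii) Take a maximizer in \eqref{eq:Gamma}, and set to zero its weights on the edges with $\tau_{ij}>4/\Gamma$. The weight removed at any node is at most $\Gamma/4$. The Laplacian therefore changes by at most $\Gamma/2$ in operator norm.
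\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
We have $\nabla f_a(x_a)=v_a/w_a$, and all updates preserve $\sum_av_a=0$. So for every $y$,
\[
\sum_aw_af_a^*(v_a/w_a)+f(y)=\sum_aw_a\big[f_a(y)-f_a(x_a)-\langle\nabla f_a(x_a),y-x_a\rangle\big].
\]
The left-hand side is minimal at $y=x^\star$, where it equals $\cE$. Strong convexity and smoothness give the two bounds.

The gradient of $v_a\mapsto w_af_a^*(v_a/w_a)$ is $x_a$, and it is $1/(\sigma w_a)$-Lipschitz. This bounds the move of $x_a$. With $g=x_a-x_b$ and $h=h_{ab}$, it also bounds the change in $\cE$ by
\[
-\sigma h\NRM g^2+\frac{\sigma h^2}2\Big(\frac1{w_a}+\frac1{w_b}\Big)\NRM g^2=-\frac{\sigma h}2\NRM g^2 .\qedhere
\]
\end{proof}

\section{Optimality of the Constant in Theorem~\ref{thm:product}}\label{app:sharp}

We combine two classical constructions: near-extremal rational functions for Zolotarev's problem \cite{st}, and the factorization of lossless filters \cite{vaid}. We keep the notations of Lemma~\ref{lem:key}, with the slit $[1/\kappa,1]$. Asymptotics refer to a parameter $R\to\infty$.

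\medskip\noindent\textbf{Step 1: a rational function.} Extend $u$ by $1$ on the slit, and view it as a function of $\zeta$. It is superharmonic on the right half-plane, harmonic off $[\zeta_0,1]$, and tends to $0$ at the boundary. By the Riesz decomposition it is a Green potential:
\[
u=\int\log\Big|\frac{s+\zeta}{s-\zeta}\Big|\,d\mu(s)
\]
for a finite positive measure $\mu$ on $[\zeta_0,1]$. Comparing derivatives at $0$ with \eqref{eq:u} gives $\int s^{-1}d\mu(s)=1/\beta$.

For each $R$, choose finitely many points $s_j\in[\zeta_0,1]$ so that $R^{-1}\sum_j\delta_{s_j}\to\mu$ weakly. Set
\[
F(\omega)=\prod_j\frac{s_j-\zeta}{s_j+\zeta},\qquad\zeta=\frac\omega{2-\omega}.
\]
This function is analytic near $\cD$ and has modulus $1$ on $\partial\cD$. It satisfies $F(0)=1$ and $-F'(0)=\sum_js_j^{-1}=(1+o(1))R/\beta$. The Green kernel is nonnegative and jointly lower semicontinuous on $[\zeta_0,1]^2$. So along any convergent sequence of points of the slit, the lower limit of $-R^{-1}\log|F|$ is at least the value of $u$ at the limit point, which is $1$. By compactness, $|F|\le e^{-(1-o(1))R}$ uniformly on the slit.

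\medskip\noindent\textbf{Step 2: a polynomial.} Approximate $(F(\omega)-1-F'(0)\omega)/\omega^2$ by its Taylor polynomials at $1$. This gives a real polynomial $P$ with $|P-F|\le e^{-R}|\omega|^2$ on $\cD$. Let $\varphi=(1-\omega/2)P$. On $\partial\cD$ we have $|1-\omega/2|^2=1-|\omega|^2/4$, so
\[
|\varphi|\le(1-|\omega|^2/8)(1+e^{-R}|\omega|^2)\le1
\]
for large $R$. Moreover $\varphi(0)=1$, $\alpha:=-\varphi'(0)=(1+o(1))R/\beta$, and $|\varphi|\le e^{-(1-o(1))R}$ on the slit.

\medskip\noindent\textbf{Step 3: a product of projections.} Put $z=1-\omega$. By the Fej\'er--Riesz theorem there is a real polynomial $\psi$ with $|\varphi|^2+|\psi|^2=1$ on $|z|=1$. The vector polynomial $Y=(\varphi,\psi)^\top=\sum_{j=0}^mY_jz^j$, with $Y_m\ne0$, has norm $1$ on this circle and equals $e_1$ at $z=1$.

If $m\ge1$, the coefficient of $z^m$ in $\NRM Y^2$ shows that $Y_0\perp Y_m$. Let $Q$ be the orthogonal projection onto $Y_m$. Then $\tilde Y=(I-Q+z^{-1}Q)Y$ is a polynomial of smaller degree with the same two properties, and $Y=(I-\omega Q)\tilde Y$. By induction, $Y=M(\omega)e_1$ for a product of rank-one factors. Thus $M_{11}=\varphi$ and $\sum_k\langle e_1,Q_ke_1\rangle=\alpha$.

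Finally, multiply $M$ on both sides by $(I-\omega e_2e_2^\top)^N$. This changes neither $M_{11}$ nor $\alpha$. On the slit, the other entries become at most $(1-1/\kappa)^N$ in absolute value. For large $N$, the new product has norm at most $e^{-(1-o(1))\beta\alpha}$ on the slit, while $\lambda_{\min}(\sum_kQ_k)\le\alpha$. So \eqref{eq:main} fails for any constant smaller than $\beta$.\qed

\section{Detailed Proof of Theorem~\ref{thm:LN}}\label{app:LN}

We analyze the virtual process in which each step is written when its ring is accepted. Because of the locks, it performs the same steps as the real process, with the same decreases in error, at most $\theta_{\max}=\max_\ell\theta_\ell$ earlier. If $U(t)$ is its expected error, then $U$ is nonincreasing and $\E\,\cE(t+\theta_{\max})\le U(t)$. All iterates are bounded, by Lemma~\ref{lem:basic}.

For $\ell=(ab)$, let $g_\ell=x_a-x_b$ in the virtual process, and let $A_\ell(t)$ be the indicator that $\ell$ is free just before $t$. Define
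\[
D_\ell(t)=q_\ell h_\ell\,\E\NRM{g_\ell(t)}^2,\qquad R_\ell(t)=q_\ell h_\ell\,\E\big[A_\ell(t)\NRM{g_\ell(t)}^2\big].
\]
Let $D=\sum_\ell D_\ell$, $R=\sum_\ell R_\ell$ and $R_a=\sum_{\ell\ni a}R_\ell$. Accepted rings on $\ell$ have intensity $q_\ell A_\ell(t)$. Lemma~\ref{lem:basic} therefore gives
\begin{equation}\label{eq:two}
\int_t^\infty R\le\frac2\sigma U(t),\qquad U(t)\le\frac L{2\bar\gamma}D(t).
\end{equation}
It remains to compare $D$, which involves all links, with $R$, which involves only the free ones.

\medskip\noindent\textbf{Step 1: motion of a share.} Let $t<s$. By Lemma~\ref{lem:basic}, $\NRM{x_a(s)-x_a(t)}$ is at most the sum of $(h_k/w_a)\NRM{g_k(t'-)}$ over the accepted rings $t'\in(t,s]$ of the links $k\ni a$. Split this sum into its compensator and a martingale. By the Cauchy--Schwarz inequality, the compensator has second moment at most $r_a(s-t)w_a^{-1}\int_t^sR_a$. Since $h_k\le w_a$, the martingale has second moment at most $w_a^{-1}\int_t^sR_a$. Hence
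\begin{equation}\label{eq:motion}
\E\NRM{x_a(s)-x_a(t)}^2\le\frac{2\,(1+r_a(s-t))}{w_a}\int_t^sR_a .
\end{equation}

\medskip\noindent\textbf{Step 2: blocked links.} If $T_\ell=0$, then $\ell$ is always free and $D_\ell=R_\ell$. Otherwise, take $s\in[t+T_\ell,t+2T_\ell]$. Consider the event that no link $k$ meeting $\ell$ rings in $(s-\theta_k,s)$. It is independent of the history up to $t$, has probability at least $e^{-2\rho}$, and almost surely implies $A_\ell(s)=1$. Thus
\[
e^{-2\rho}\,\E\NRM{g_\ell(t)}^2\le\E\big[A_\ell(s)\NRM{g_\ell(t)}^2\big]
\le3\,\E\big[A_\ell(s)\NRM{g_\ell(s)}^2\big]+3\sum_{a\in\ell}\E\NRM{x_a(s)-x_a(t)}^2 .
\]
Apply \eqref{eq:motion} with $r_a(s-t)\le2\Lambda$, multiply by $q_\ell h_\ell$, and average over $s$:
\[
D_\ell(t)\le3e^{2\rho}\bigg(\frac1{T_\ell}\int_{t+T_\ell}^{t+2T_\ell}R_\ell+2(1+2\Lambda)\sum_{a\in\ell}\frac{q_\ell h_\ell}{w_a}\int_t^{t+2T_\ell}R_a\bigg).
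\]
Integrate over $t\ge t_0$ and sum over $\ell$. Since $\sum_{\ell\ni a}q_\ell h_\ell T_\ell/w_a\le\Lambda$ and $\sum_aR_a=2R$,
\begin{equation}\label{eq:DR}
\int_{t_0}^\infty D\le3e^{2\rho}\big(1+8\Lambda(1+2\Lambda)\big)\int_{t_0}^\infty R=B\int_{t_0}^\infty R .
\end{equation}

\medskip\noindent\textbf{Step 3: exponential decay.} Let $\lambda=\bar\gamma/(B\kappa)$ and $W(t)=\int_t^\infty U$. By \eqref{eq:two} and \eqref{eq:DR}, $\lambda W\le U$. As $W'=-U$ almost everywhere, $\lambda W(t)\le e^{-\lambda t}U(0)$. Since $U$ is nonincreasing, $U(t+1/\lambda)\le\lambda W(t)$. Therefore
\[
\E\,\cE(t+1/\lambda+\theta_{\max})\le e^{-\lambda t}\cE(0).
\]
Let $a$ be an endpoint of a link of duration $\theta_{\max}$. Testing the definition of $\bar\gamma$ on the indicator of $a$ gives $\bar\gamma\le r_a/(1-w_a/n)\le2r_a$. Hence $\lambda\theta_{\max}\le2\Lambda/B\le1$, and the theorem follows for $t\ge2/\lambda$. For smaller $t$ it follows from $\cE(t)\le\cE(0)$.\qed

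\section{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:tuning}}\label{app:upper}

\subsection{Loss Networks with Shares}

Let $p=p^\circ$ be given by Lemma~\ref{lem:Gamma}, and keep only the edges with $p_e>0$. For each such edge $e=(ij)$, create two shares $a_i^e,b_i^e$ at $i$ and two shares $a_j^e,b_j^e$ at $j$, all of weight $w_e=p_e\tau_e/4$. The rest of node $i$ forms a \emph{core}, also denoted $i$, of weight at least $1/2$. Join these shares by five links,
\[
i\ -\ a_i^e\ -\ b_i^e\ -\ b_j^e\ -\ a_j^e\ -\ j,
\]
each of rate $1/(8\tau_e)$. The middle link has duration $\tau_e$. The others lie inside a node and have duration $0$.

We can take $\rho=1/8$ in Theorem~\ref{thm:LN}. The two outer links have $T_\ell=0$. The other three have $T_\ell=\tau_e$, and their endpoints satisfy $r_a\le1/(4\tau_e)$. So we can take $\Lambda=1/4$, which gives $B\le16$.

We now bound $\bar\gamma$. Each of the five links has $h_\ell\ge w_e/2$, so $q_\ell h_\ell\ge p_e/64$. Let $S_e$ be the sum of the five squared differences along these links. Then $\NRM{x_i-x_j}^2\le5S_e$. The squared distances from the four new shares to their own cores sum to at most $3S_e$. Also $w_e\le p_e/\Gamma$. With $y$ the unweighted mean of the core values,
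\[
\sum_aw_a\NRM{x_a-y}^2\le2\sum_{i\in V}\NRM{x_i-y}^2+6\sum_ew_eS_e\le\frac{26}\Gamma\sum_ep_eS_e .
\]
Thus $\bar\gamma\ge\Gamma/1664$ and $\bar\gamma/B\ge2^{-15}\Gamma$. This proves Theorem~\ref{thm:upper}(i).

\subsection{Comparable Adjacent Delays}

Let $p\in\cP$ and $m_i=\min_{j\sim i}\tau_{ij}$, so that $\sum_{j\sim i}p_{ij}\le1/m_i$. An edge that meets an edge at $i$ has delay at most $\chi^2m_i$. The \emph{RLNM} with rates $p$ therefore satisfies Theorem~\ref{thm:LN} with $\rho=1+\eps$ and $\Lambda=(1+\eps)\chi^2/2$.

The tuning \eqref{eq:tuning} satisfies $p_{ij}\tau_{ij}\le1/\deg(i)$, so it lies in $\cP$. This gives the upper bound in Corollary~\ref{cor:tuning}. The lower bound is Theorem~\ref{thm:freq}(ii), since every step comes from a ring.

For Theorem~\ref{thm:upper}(ii), divide a maximizer in \eqref{eq:Gamma} by $4(1+\eps)\chi^2$. We can then take $\rho=\Lambda=1/4$, so $B\le20$, and $\bar\gamma=\Gamma/(8(1+\eps)\chi^2)$.

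\subsection{Whole Nodes and Arbitrary Delays}

Let $p=p^\circ$ and $E_r=\{e:p_e>0,\ 2^{r-1}<\tau_e\le2^r\}$. Let $Z$ be the sum of $2^{-r}$ over the nonempty classes $E_r$. The schedule consists of independent rounds. In each round, draw a nonempty class $r$ with probability $2^{-r}/Z$, and mark each $e\in E_r$ independently with probability $p_e2^r/8$. The marked edges that meet no other marked edge perform an exchange. The round lasts $\delta=2^r\le8/\Gamma$, and $\E\delta\le J/Z$.

The marking probabilities at a node sum to at most $1/4$. So a marked edge is used with probability at least $1/2$, and each edge $e$ is used in a round with probability at least $p_e/(16Z)$. Condition on the state before a round, and let $\cE$ and $\cE'$ be the errors before and after it. Lemma~\ref{lem:basic} and $\gamma(p)\ge\Gamma/2$ give
\[
\cE'\le\cE,\qquad\E\,\cE'\le\Big(1-\frac\Gamma{64Z\kappa}\Big)\cE .
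\]
Let $\lambda=\Gamma/(128J\kappa)$. Then $\lambda\delta\le1$, so
\[
\E\big[e^{\lambda\delta}\cE'\big]\le\E\,\cE'+2\lambda\,\E[\delta]\,\cE\le\cE .
\]
If $t_k$ is the end of round $k$, with $t_0=0$, then $e^{\lambda t_k}\cE(t_k)$ is a supermartingale. Stop it at the first $k$ with $t_k\ge t-8/\Gamma$. This stopping time is bounded and satisfies $t_k\le t$. Hence
\[
\E\,\cE(t)\le e^{-\lambda(t-8/\Gamma)}\cE(0)\le e^{2-\lambda t}\cE(0),
\]
which proves Theorem~\ref{thm:upper}(iii).\qed

\end{document}
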